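# An analysis of the limits of sensorless speed estimation for saturated induction motors at nonzero stator speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** The induction motor (IM) is usually considered observable from its stator signals except at zero stator speed. We determine how far this holds under magnetic saturation, for energy-based models with positive definite Hessian, invertible stator–rotor coupling and nonzero rotor flux. With a rigid shaft and a constant load, first-order observability holds at every nonzero stator speed, however strong the saturation. But saturation can create a second set of singular equilibria, where four derivatives of the current are needed instead of two. They occur in the standard Γ model once the chord inductance reaches 3/2 times the incremental one. They also occur in the model of Combes, Malrait, Martin and Rouchon, within its current and torque limits. Under a sign-change condition, satisfied in both examples, every neighborhood of such an equilibrium contains two periodic trajectories with varying loads, identical voltages and currents, and different speeds. This yields a lower bound, with the best constant, on the worst-case error of every speed estimator.

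## I. Introduction

A sensorless drive infers the rotor speed from the stator voltages and currents. For the unsaturated IM, the magnetized equilibria where this fails are well known: they are those with zero stator speed $\omega_s$, see [2], [4] and the global analysis [3]. Elsewhere the flux can be recovered without knowing the speed or the load, which is the principle of the observers [5], [6].

Less is known under saturation. Basic, Malrait and Rouchon [7] proved that the obstruction at $\omega_s=0$ persists for every magnetic Lagrangian. Combes, Malrait, Martin and Rouchon [1] showed numerically that signal injection can remove it. They also argued that no other singularity exists: for $\omega_s\neq0$, the current and its first two derivatives should determine the state and a constant load. Their argument assumes that the saturated motor is close to an unsaturated one.

In this paper we find how far that result extends. The observability determinant of [1] turns out to be a nonzero multiple of $\omega_s\|q\|^2$, for an explicit vector $q$. This vector never vanishes without saturation, but it does for common saturated models. We call the equilibria with $q=0$ *blind*. Under the regularity assumptions of section II-A, the situation is as follows.

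| Equilibrium | Derivatives needed (rigid shaft, constant load) | Best worst-case speed error near the equilibrium, for a small load ripple of amplitude $\eta$ |
|---|---|---|
| $\omega_s\ne0$, $q\neq0$ | 2 | $0$ |
| $q=0$ (forces $\omega_s\neq0$) | 4 | asymptotically $\gamma\eta$ with $\gamma>0$ explicit, under a sign-change condition |
| $\omega_s=0$ | not observable | positive even for $\eta=0$ |

Thus the conclusion of [1] for constant load needs no closeness assumption. On the other hand, its rank statement fails for the very energy function used there, and the conclusion extends neither to varying loads nor to elastic shafts. To our knowledge blind equilibria have not been described before. The elimination of the speed by projection on the rotor flux, which we use throughout, is classical, see e.g. [5].

Section II treats constant loads. Section III constructs the indistinguishable trajectories and proves the bound. Section IV locates the blind equilibria, and section V discusses signal injection.

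## II. The saturated IM under constant load

### A. Model and assumptions

We use the model of [1], [8], written in a frame rotating at the known speed $\omega_s$:

$$
\begin{aligned}
\dot\phi_s&=u_s-R_s\imath_s-\omega_s\mathcal J\phi_s,\\
\dot\phi_r&=-R_r\imath_r-(\omega_s-\omega)\mathcal J\phi_r,\\
\tfrac{J_l}{n}\dot\omega&=T_e-T_l,\qquad T_e=n\,\imath_s^T\mathcal J\phi_s .
\end{aligned}\tag{1}
$$

Here $\mathcal J$ is the rotation by $\pi/2$ and $R_s,R_r,J_l,n>0$. The currents are $\imath_s=\partial\mathcal H/\partial\phi_s$ and $\imath_r=\partial\mathcal H/\partial\phi_r$. The magnetic energy $\mathcal H$ is smooth and invariant under a common rotation of both fluxes. The known signals are $u_s$, $\omega_s$ and $\imath_s$.

Write the Hessian of $\mathcal H$ as $\begin{pmatrix}S&B\\B^T&C\end{pmatrix}$. A state is *regular* if $\phi_r\neq0$, the Hessian is positive definite, and $B$ is invertible. We always work near a regular state. Set

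$$K:=-S^{-1}B,\qquad G:=C-B^TS^{-1}B>0 .$$

Variations at fixed $\imath_s$ satisfy $\delta\phi_s=K\delta\phi_r$ and $\delta\imath_r=G\delta\phi_r$.

At an equilibrium, $R_r\imath_r=-\omega_g\mathcal J\phi_r$ with $\omega_g:=\omega_s-\omega$. Rotation invariance gives $\mathcal J\imath_s=S\mathcal J\phi_s+B\mathcal J\phi_r$ and $\mathcal J\imath_r=B^T\mathcal J\phi_s+C\mathcal J\phi_r$. Eliminating $\mathcal J\phi_s$, we get

$$R_rK^T\mathcal J\imath_s=\Lambda\mathcal J\phi_r,\qquad \Lambda:=R_rG+\omega_g\mathcal J. \tag{2}$$

Since $B$ is invertible, $z:=(\phi_s,\imath_s)$ is a local coordinate system. Define

$$f(z):=\tfrac12\|\phi_r\|^2,\qquad g(z):=R_r\phi_r^T\imath_r .$$

**Lemma 1.** *Smooth functions $z(t)$ and $\omega_s(t)$ come from a solution of (1), for some $u_s$, $\omega$ and $T_l$, if and only if*

$$\tfrac{d}{dt}f(z)+g(z)=0. \tag{3}$$

*The solution is then unique.*

*Proof.* Equation (3) is the component of the rotor equation along $\phi_r$. The other component reads

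$$\omega=\omega_s+(\mathcal J\phi_r)^T(\dot\phi_r+R_r\imath_r)/\|\phi_r\|^2. \tag{4}$$

The stator and mechanical equations then define $u_s$ and $T_l$. ∎

In particular, the equilibria are the pairs $(z,\omega_s)$ with $g(z)=0$.

### B. Blind equilibria

Let $\nabla$ denote the gradient in $\phi_s$ at fixed $\imath_s$. Then

$$\nabla f=K^{-T}\phi_r,\qquad \nabla g=R_rK^{-T}(G\phi_r+\imath_r). \tag{5}$$

Both vectors are nonzero on $\{g=0\}$, since there $(K\phi_r)^T\nabla g=R_r\phi_r^TG\phi_r>0$. Put

$$q:=\nabla g+\omega_s\mathcal J\nabla f,\qquad \chi:=\nabla f^T\nabla g,\qquad \omega^*:=-\frac{(\mathcal J\nabla f)^T\nabla g}{\|\nabla f\|^2},$$

so that

$$q=\frac{\chi}{\|\nabla f\|^2}\nabla f+(\omega_s-\omega^*)\mathcal J\nabla f. \tag{6}$$

An equilibrium is *blind* if $q=0$, that is, $\chi(z)=0$ and $\omega_s=\omega^*(z)$. This forces $\omega_s\ne0$, because $\nabla g\neq0$. A blind equilibrium is *crossing* if $\chi$ takes both signs in every neighborhood of $z$ in $\{g=0\}$.

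To interpret $q$, linearize (1) with $\delta u_s$, $\delta\omega_s$ and $\delta\imath_s$ equal to zero, and write $c:=\delta\phi_s$. The stator equation gives $\dot c=-\omega_s\mathcal Jc$. The rotor equation becomes

$$Nc=\mathcal J\phi_r\,\delta\omega,\qquad N:=\Lambda K^{-1}-\omega_sK^{-1}\mathcal J .$$

By (5), $N^T\phi_r=q$. Define

$$\ell:=\frac{N^T\mathcal J\phi_r}{\|\phi_r\|^2},\qquad m:=n\,\imath_s+\frac{J_l}{n}\omega_s\ell .$$

The linearized equations are then equivalent to

$$\dot c=-\omega_s\mathcal Jc,\qquad q^Tc=0,\qquad \delta\omega=\ell^Tc,\qquad \delta T_l=m^T\mathcal Jc. \tag{7}$$

At a blind equilibrium, every initial value of $c$ is allowed. We call these solutions the *hidden mode*. The next lemma shows that it involves both the speed and the load.

**Lemma 2.** *At a regular blind equilibrium, $\ell\ne0$ and $m\neq0$.*

*Proof.* Take a nonzero solution of (7). Then $\xi:=K^{-1}c$ is sinusoidal with pulsation $|\omega_s|>0$, and

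$$\dot\xi=-\Lambda\xi+\mathcal J\phi_r\,\delta\omega .$$

If $\ell=0$, then $\frac{d}{dt}\|\xi\|^2=-2R_r\xi^TG\xi<0$, which contradicts periodicity.

Suppose $m=0$, so that $\delta T_l=0$. By (2), the mechanical equation reads

$$\tfrac{d}{dt}\delta\omega=-\tfrac{n^2}{J_lR_r}(\Lambda\mathcal J\phi_r)^T\xi .$$

Take the first axis along $\phi_r$ and set $k:=n^2\|\phi_r\|^2/(J_lR_r)$. The system in $(\xi,\delta\omega)$ has characteristic polynomial $s^3+a_2s^2+a_1s+a_0$, where

$$a_2=\Lambda_{11}+\Lambda_{22},\qquad a_1=\det\Lambda+k\Lambda_{22},\qquad a_0=k(\Lambda_{11}\Lambda_{22}-\Lambda_{12}^2).$$

A nonzero imaginary root requires $a_1a_2=a_0$. But $\Lambda_{11}$, $\Lambda_{22}$ and $\det\Lambda=R_r^2\det G+\omega_g^2$ are positive, so $a_1a_2>k\Lambda_{11}\Lambda_{22}\geq a_0$. ∎

### C. First-order observability

As in [1], we append the constant load $T_l$ to the state. Let $\mathcal O$ be the $6\times6$ matrix giving $\delta\imath_s$ and its first two derivatives in terms of $(\delta\phi_s,\delta\phi_r,\delta\omega,\delta T_l)$.

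**Theorem 1.** *At every regular equilibrium,*

$$|\det\mathcal O|=\frac{n}{J_l}\,|\det B|^3\,|\omega_s|\,\|q\|^2 .$$

*The linearized system is observable if and only if $\omega_s\ne0$. In that case the least number of derivatives of the current that determine the state is two if $q\neq0$, and four if $q=0$.*

*Proof.* Use the state $(\delta\imath_s,c,\delta\omega,\delta T_l)$. This change of variables has determinant $\pm\det B$. Write $\equiv$ for equality modulo the inputs and lower derivatives of $\delta\imath_s$. Discarding these terms changes neither ranks nor the determinant.

Since $S=-BK^{-1}$, we have $\frac{d}{dt}\delta\imath_s\equiv B(\mathcal J\phi_r\,\delta\omega-Nc)$. Let $P$ be the matrix with columns $-B\phi_r/\|\phi_r\|^2$ and $B\mathcal J\phi_r$, so that $|\det P|=|\det B|$. Successive differentiations give

$$
\delta\imath_s^{(1)}\equiv P\begin{pmatrix}q^Tc\\ \delta\omega-\ell^Tc\end{pmatrix},\qquad
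\delta\imath_s^{(2)}\equiv P\begin{pmatrix}-\omega_sq^T\mathcal Jc\\ \frac n{J_l}(m^T\mathcal Jc-\delta T_l)\end{pmatrix},
$$

$$
\delta\imath_s^{(3)}\equiv P\begin{pmatrix}-\omega_s^2q^Tc\\ \frac n{J_l}\omega_s m^Tc\end{pmatrix},\qquad
\delta\imath_s^{(4)}\equiv P\begin{pmatrix}\omega_s^3q^T\mathcal Jc\\ -\frac n{J_l}\omega_s^2m^T\mathcal Jc\end{pmatrix}.
$$

The first line yields the determinant and settles the case $\omega_sq\neq0$. If $\omega_s=0$, then $\mathcal O$ is singular and all further derivatives are $\equiv0$. If $q=0$, then $\omega_s\ne0$, and $m\neq0$ by Lemma 2. The ranks after $0,1,2,3,4$ derivatives are therefore $2,3,4,5,6$. ∎

The matrix called $M$ in [1], and assumed there to be invertible, is $BN$. It is singular at every blind equilibrium, since $N^T\phi_r=q$.

## III. The saturated IM under varying load

### A. A sharp bound on speed estimation

We now consider the nonlinear system. A *trajectory* is a smooth solution $w=(\phi_s,\phi_r,\omega,u_s,\omega_s,T_l)$ of (1) on $[0,\infty)$. Two distinct trajectories $w^\pm$ are *twins* if they have the same $u_s$, $\omega_s$ and $\imath_s$. We write $\operatorname{osc}T_l:=\sup T_l-\inf T_l$.

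**Theorem 2.** *Let $w_0$ be a regular equilibrium. If it is blind, set $\gamma:=\|\ell\|/\|m\|\in(0,\infty)$.*

1. *If $w_0$ is blind and crossing, then for every small $\varepsilon>0$ there are periodic twins, tending uniformly to $w_0$ as $\varepsilon\to0$, with*
$$\max|\omega^+-\omega^-|=2\varepsilon\bigl(\|\ell\|+o(1)\bigr),\qquad \operatorname{osc}T_l^\pm=2\varepsilon\bigl(\|m\|+o(1)\bigr).$$
2. *If $w_0$ is blind and $\gamma'>\gamma$, then all twins staying in a small enough neighborhood of $w_0$ satisfy*
$$2\sup|\omega^+-\omega^-|\le\gamma'\bigl(\operatorname{osc}T_l^++\operatorname{osc}T_l^-\bigr).$$
3. *If $\omega_s\ne0$ and $q\neq0$, some neighborhood of $w_0$ contains no twins.*
4. *If $\omega_s=0$, every neighborhood of $w_0$ contains constant twins with different speeds.*

Item 4 is essentially the obstruction of [7], and is included for comparison.

An *estimator* is any map from the signals $(u_s,\omega_s,\imath_s)$ to a function $\hat\omega$. It may be noncausal and may use the exact model. For a neighborhood $U$ of $w_0$, define

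$$\operatorname{Err}(U,\eta):=\inf_{\text{estimators}}\ \sup_w\ \limsup_{t\to\infty}|\hat\omega(t)-\omega(t)|,$$

where $w$ ranges over the trajectories staying in $U$ with $\operatorname{osc}T_l\le2\eta$. The worst case is thus taken over the voltages as well as the loads.

**Corollary.** *Let $w_0$ be a regular crossing blind equilibrium, and let $\gamma'>\gamma$. For every small enough $U$,*

$$\bigl(\gamma-o(1)\bigr)\eta\le \operatorname{Err}(U,\eta)\le\gamma'\eta\qquad\text{as }\eta\to0 .$$

*Proof.* An estimator returns the same function on both twins of item 1. By periodicity, its asymptotic error on one of them is at least $\frac12\max|\omega^+-\omega^-|$. Taking $\varepsilon$ slightly below $\eta/\|m\|$ gives the lower bound.

By item 2, the speeds at time $t$ compatible with the signals lie in an interval of length at most $2\gamma'\eta$. Its midpoint gives the upper bound. ∎

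Items 3 and 4 give the other two error entries of the table in section I.

### B. Construction of twins

We prove item 1. The idea is to make the twins copies of each other, shifted by half a period. A single scalar condition then remains, which the sign change of $\chi$ allows us to satisfy.

*Step 1: two symmetric curves.* Let $z_0$ be the magnetic state of $w_0$. There $\nabla g=-\omega_s\mathcal J\nabla f$, so $\nabla f$ and $\nabla g$ are independent. Let $p=(\phi,\imath)$ be near $z_0$ with $g(p)=0$, and let $v\in\mathbb R^2$ be small. By the implicit function theorem, the equations

$$f(X+v,\imath)+f(X-v,\imath)=2f(p),\qquad g(X+v,\imath)+g(X-v,\imath)=0$$

have a unique solution $X(v,p)$ near $\phi$. It is smooth, even in $v$, and $X(0,p)=\phi$.

Put $\nu(\vartheta):=(\cos\vartheta,-\sin\vartheta)^T$, so that $\nu'=-\mathcal J\nu$, and

$$z^\pm(\vartheta):=\bigl(X(\varepsilon\nu,p)\pm\varepsilon\nu,\ \imath\bigr).$$

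Then

$$f(z^\pm)=f(p)\pm\varepsilon F(\vartheta),\qquad g(z^\pm)=\pm\varepsilon E(\vartheta).$$

The functions $F$ and $E$ are smooth in $(\vartheta,\varepsilon,p)$, including at $\varepsilon=0$. They are even in $\varepsilon$ and change sign under $\vartheta\mapsto\vartheta+\pi$. Moreover

$$F'=(\mathcal J\nabla f(p))^T\nu+O(\varepsilon^2),\qquad E=\nabla g(p)^T\nu+O(\varepsilon^2). \tag{8}$$

Here and below, the remainders are uniform in $p$ and hold for each $\vartheta$-derivative. Both curves $t\mapsto z^\pm(\vartheta(t))$ satisfy (3) as soon as

$$\dot\vartheta\,F'(\vartheta)+E(\vartheta)=0. \tag{9}$$

*Step 2: removing the singularity of (9).* By (8), for small $\varepsilon$ the function $F'$ has exactly one zero $\vartheta_0(\varepsilon,p)$ modulo $\pi$. This zero is simple and depends smoothly on $(\varepsilon,p)$. Choose it so that $\nu(\vartheta_0)=\nabla f/\|\nabla f\|+O(\varepsilon^2)$. Then

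$$E(\vartheta_0)=\frac{\chi(p)}{\|\nabla f(p)\|}+O(\varepsilon^2). \tag{10}$$

The set $\{g=0\}$ is a smooth hypersurface. Each small connected neighborhood of $z_0$ in it contains points where $\chi>0$ and points where $\chi<0$. For all small $\varepsilon$, it therefore contains a point $p$ where $E(\vartheta_0)=0$. Let $p_\varepsilon$ be such a point nearest to $z_0$. Then $p_\varepsilon\to z_0$, and $\chi(p_\varepsilon)=O(\varepsilon^2)$ by (10).

Fix $p=p_\varepsilon$. By (6) and (8), the function $E+\omega^*(p_\varepsilon)F'$ is $O(\varepsilon^2)$. It vanishes at the zeros of $F'$, where $|F''|$ is bounded below uniformly in $\varepsilon$. Factor $\vartheta-\vartheta_0$ out of both functions by Taylor's integral formula. This shows that $\Omega:=-E/F'$ extends to a smooth $\pi$-periodic function, with

$$\Omega=\omega^*(p_\varepsilon)+O(\varepsilon^2). \tag{11}$$

Since $\omega^*(z_0)\ne0$, the function $\Omega$ does not vanish.

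*Step 3: the trajectories.* Solve $\dot\vartheta=\Omega(\vartheta)$ and set $\omega_s:=\Omega(\vartheta)$. Then (9) holds, so Lemma 1 gives two periodic trajectories $w^\pm$. They share $\omega_s$ and $\imath_s$. The difference $c=2\varepsilon\nu$ of their stator fluxes satisfies $\dot c=-\omega_s\mathcal Jc$, so they also share $u_s$. Hence they are twins.

Let $w_\varepsilon$ be the equilibrium $(p_\varepsilon,\omega^*(p_\varepsilon))$, which tends to $w_0$. We have $z^\pm=p_\varepsilon\pm\varepsilon(\nu,0)+O(\varepsilon^2)$. Using (11), expand (4) and the mechanical equation around $w_\varepsilon$. The first-order terms are those computed in (7):

$$\omega^\pm=\omega_\varepsilon\pm\varepsilon\,\ell_\varepsilon^T\nu+O(\varepsilon^2),\qquad T_l^\pm=T_{l,\varepsilon}\pm\varepsilon\, m_\varepsilon^T\mathcal J\nu+O(\varepsilon^2).$$

Likewise $u_s=u_{s,\varepsilon}+O(\varepsilon^2)$. Since $\ell_\varepsilon\to\ell$, $m_\varepsilon\to m$, and $\nu$ covers the unit circle, item 1 follows. ∎

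### C. Optimality of the construction

We prove items 2 and 3. Consider twins staying in a small neighborhood $U$ of $w_0$, and let $\Delta$ denote the difference between them. The vector $c:=\Delta\phi_s$ satisfies $\dot c=-\omega_s(t)\mathcal Jc$. Its norm is constant, and nonzero by the uniqueness in Lemma 1. As $\omega_s(t)$ stays away from zero, $c$ takes every direction infinitely often.

Below, $o(\|c\|)$ denotes a term bounded by $\|c\|$ times a number that tends to zero with the diameter of $U$. By (1), $\dot z^\pm$ is uniformly small. For any smooth function $h(z)$,

$$\tfrac{d}{dt}\Delta h=Dh(z^+)(\dot c,0)+\bigl(Dh(z^+)-Dh(z^-)\bigr)\dot z^- .$$

Hence, with gradients taken at $z_0$,

$$\Delta h=\nabla h^Tc+o(\|c\|),\qquad \tfrac{d}{dt}\Delta h=\nabla h^T\dot c+o(\|c\|). \tag{12}$$

Applied to (3), this gives $q^Tc=o(\|c\|)$ at all times. If $q\neq0$ and $U$ is small, this is impossible when $c$ is parallel to $q$. Item 3 follows.

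Now let $w_0$ be blind. Subtracting the rotor equations and using (12) gives $\mathcal J\phi_r^+\Delta\omega=Nc+o(\|c\|)$. Therefore

$$\Delta\omega=\ell^Tc+o(\|c\|). \tag{13}$$

Fix $t_0>0$, and integrate the difference of the mechanical equations over an interval $I$ of length $2t_0$. By (13),

$$\frac1{2t_0}\int_I\Delta T_l\,dt=\frac1{2t_0}\int_I m^T\mathcal Jc\,dt+o(\|c\|).$$

Center $I$ at a time when $\mathcal Jc$ points along $m$, and then at one when it points along $-m$. This yields

$$\operatorname{osc}T_l^++\operatorname{osc}T_l^-\ge\operatorname{osc}\Delta T_l\ge 2\|m\|\|c\|\frac{\sin\omega_st_0}{\omega_st_0}-o(\|c\|),$$

where $\omega_s$ has its equilibrium value. Choosing first $t_0$ and then $U$ small, and comparing with (13), proves item 2.

Finally, let $\omega_s=0$ and use the coordinates $(\phi_r,\imath_s)$. At fixed $\imath_s$, the expression $R_r\imath_r-\omega\mathcal J\phi_r$ has the invertible derivative $\Lambda$ in $\phi_r$. It therefore has a zero for every nearby $\omega$. The resulting equilibria share $\imath_s$ and $u_s=R_s\imath_s$, which proves item 4. ∎

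## IV. Location of the blind equilibria

### A. The Γ model with main-flux saturation

The standard saturated Γ model [10] has energy

$$\mathcal H=V(\|\phi_s\|)+\frac{\|\phi_s-\phi_r\|^2}{2L},\qquad V'>0,\quad V''>0 .$$

At the flux level $\Phi:=\|\phi_s\|>0$, set

$$a:=LV''(\Phi),\qquad b:=\frac{LV'(\Phi)}{\Phi},\qquad D:=(1+a)^2-(1+b)(1+2b).$$

Thus $a/b$ is the ratio of the chord to the incremental magnetizing inductance. Let $\sigma:=L\omega_g/R_r$ be the normalized slip. Breakdown torque at fixed $\Phi$ corresponds to $|\sigma|=1$.

**Proposition 1.** *Blind equilibria with flux level $\Phi$ exist if and only if $D>0$. This holds whenever $a\ge\frac32b$. Up to rotation there are then exactly two. Both are regular and crossing, and they are given by*

$$\sigma^2=\frac{a(1+a)}{D},\qquad \omega_s=\frac{1+2b}{1+a}\,\omega_g .$$

*They satisfy $|\sigma|\le1$ if and only if $a\geq3b+2b^2$.*

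*Proof.* Take $\phi_s=(\Phi,0)^T$ and set $\lambda:=\Phi/(1+\sigma^2)$. At an equilibrium,

$$\phi_r=\lambda\begin{pmatrix}1\\-\sigma\end{pmatrix},\qquad \imath_r=-\frac\lambda L\begin{pmatrix}\sigma^2\\ \sigma\end{pmatrix}.$$

The state is regular, with $K^{-1}=\operatorname{diag}(1+a,1+b)$ and $GK^{-1}=\operatorname{diag}(a,b)/L$. By (5),

$$\nabla f=\lambda\begin{pmatrix}1+a\\-(1+b)\sigma\end{pmatrix},\qquad \nabla g=\frac{R_r\lambda}{L}\begin{pmatrix}a-(1+a)\sigma^2\\-(1+2b)\sigma\end{pmatrix}.$$

Hence $\chi=\frac{R_r\lambda^2}{L}\bigl(a(1+a)-D\sigma^2\bigr)$. This has zeros exactly when $D>0$, and it changes sign at them. The second component of $q=0$ gives $\omega_s$.

If $a\ge\frac32b$, then $D\ge b^2/4>0$. The last claim follows from $D-a(1+a)=a-3b-2b^2$. ∎

No ratio below $3/2$ works for all leakages, since $D=2a-3b+O(L^2)$ as $L\to0$. In this model blind equilibria require a large slip, as $\sigma^2>1/2$.

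For a simple example, let the magnetizing current be proportional to $\Phi^2$, so that $a=2b$. At every flux level, the motor is then blind at standstill, with $\omega_s=\pm\sqrt2\,R_r/L$.

### B. An energy function with cross-saturation

Saturation of the leakage paths, studied for instance in [11], can bring blind equilibria to moderate loads. The simulations of [1] use the illustrative energy

$$\mathcal H=\frac\mu2\Bigl[\bigl(1+\tfrac1{10}\|x\|^2\bigr)\|x\|^2+8\bigl(1+\|x\|^2\bigr)\|y\|^2\Bigr],\qquad \mu=\frac{25}{48}, \tag{14}$$

in SI units, where $x:=\phi_s+\phi_r$ and $y:=\phi_s-\phi_r$. The motor has $n=2$, a rated torque of 5 N·m and a maximum current of 5 A.

**Proposition 2.** *The model (14) has a regular crossing blind equilibrium with $\|\imath_s\|<3.4$ A and $|T_l|<2.5$ N·m.*

*Proof.* Fix $x=(1,0)^T$. Set $Y:=\|y\|^2$, $r:=1.2+8Y$ and $\beta:=16y_2$. The currents are $\imath_s=\mu(rx+16y)$ and $\imath_r=\mu(rx-16y)$. The condition $g=0$ therefore holds along the arc

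$$y_1=\frac{3+60Y}{43+20Y},\qquad y_2=\sqrt{Y-y_1^2},\qquad Y_0\le Y\le0.1 .$$

Here $Y_0$ is the largest zero of $Y-y_1^2$ in $(0,0.1)$. It exists because this function is negative at $0$ and equals $0.06$ at $0.1$.

In the variables $(x,y)$, the Hessian of $\mathcal H/\mu$ has diagonal blocks $\operatorname{diag}(r+0.4,r)$ and $16I$, and upper right block $16xy^T$. The Schur complement of $16I$ is $\operatorname{diag}(1.6-8Y,r)>0$. In the flux variables,

$$\frac S\mu=\begin{pmatrix}r+16.4+32y_1&\beta\\ \beta&r+16\end{pmatrix},\qquad \frac B\mu=\begin{pmatrix}r-15.6&-\beta\\ \beta&r-16\end{pmatrix},$$

$$\frac C\mu=\begin{pmatrix}r+16.4-32y_1&-\beta\\ -\beta&r+16\end{pmatrix}.$$

Since $r\le2$, we have $\det B>0$. Also $\phi_r=(x-y)/2\neq0$. The whole arc is thus regular.

At $Y=Y_0$ all blocks are diagonal, and $\phi_r$ and $\imath_r$ lie on the first axis. Then $g=0$ forces $\imath_r=0$, and (5) gives $\chi=R_rG_{11}\|\phi_r\|^2/K_{11}^2>0$.

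At $Y=0.1$ we have $r=2$, $y_1=0.2$ and $\beta^2=15.36$. The following decimals are exact:

$$\phi_r=\begin{pmatrix}0.4\\-\beta/32\end{pmatrix},\qquad B\phi_r=\mu\begin{pmatrix}-4.96\\0.8375\beta\end{pmatrix},\qquad C\phi_r+\imath_r=\mu\begin{pmatrix}4.08\\-1.9625\beta\end{pmatrix},$$

$$K^{-T}=-SB^{-T}=\frac1{205.76}\begin{pmatrix}331.84&38.4\beta\\-4\beta&260.16\end{pmatrix}.$$

Since $K^{-T}G=B+K^{-T}C$, formula (5) gives

$$\nabla f=\frac1{205.76}\begin{pmatrix}114.304\\-9.73\beta\end{pmatrix},\qquad \nabla g=\frac{R_r\mu}{205.76}\begin{pmatrix}-824.192\\-354.56\beta\end{pmatrix}.$$

Now $114.304\times824.192>94000$, whereas $9.73\times354.56\times15.36<53000$. Hence $\chi<0$.

Along the arc, $\chi$ is positive near $Y_0$ and analytic for $Y>Y_0$. It has finitely many zeros and changes sign at one of them. Taking $\omega_s=\omega^*$ there gives a crossing blind equilibrium.

Finally, on the arc, $\|\imath_s\|^2=\mu^2(r^2+32ry_1+256Y)\le42.4\,\mu^2$ and $0\le T_e=\mu(16-r)y_2\le14.8\,\mu\sqrt{0.1}$. These give the stated bounds. ∎

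For orientation only, an approximate evaluation with the value $R_r=10\ \Omega$ of [1] places such a point at $Y\approx0.064$. There $\|\phi_r\|\approx0.43$ Wb (a reduced flux), $T_l\approx1.5$ N·m, $\omega_s\approx46$ rad/s and $\omega\approx7$ rad/s.

### C. Distance from zero stator speed

Let $\kappa\geq1$ be the ratio of the singular values of $K$. It equals $1$ for an unsaturated motor. Let $\tau_r:=\|\phi_r\|^2/(R_r\phi_r^TG\phi_r)$ be the incremental rotor time constant. The next result makes the closeness assumption of [1] quantitative.

**Proposition 3.** *Every regular blind equilibrium satisfies*

$$(\kappa-\kappa^{-1})\,|\omega_s|\,\tau_r\ge2 .$$

*For every $\kappa>1$, equality holds for some Γ model.*

*Proof.* From $0=q^TK\phi_r=\phi_r^T(\Lambda-\omega_sK^{-1}\mathcal JK)\phi_r$ we get

$$\frac1{\tau_r}=\omega_s\,\frac{\phi_r^TK^{-1}\mathcal JK\phi_r}{\|\phi_r\|^2}.$$

The symmetric part of $K^{-1}\mathcal JK=\mathcal JK^TK/\det K$ has eigenvalues $\pm\frac12(\kappa-\kappa^{-1})$, which proves the inequality.

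Its eigenvectors bisect the principal axes of $K^TK$. In Proposition 1 take $a=3b+2b^2$, for instance with a power law for $V$. Then $|\sigma|=1$, so $\phi_r$ is such a bisector and equality holds. Here $\kappa=(1+a)/(1+b)=1+2b$, which takes every value above $1$. ∎

### D. An elastic shaft

We finally show that Theorem 1 needs the rigid shaft. Replace the mechanical equation by the two-mass model

$$\tfrac{J_l}n\dot\omega=T_e-T_c,\qquad \tfrac{J_2}n\dot\omega_2=T_c-T_l,\qquad \dot\theta_c=\omega-\omega_2,\qquad T_c=k_c\theta_c+d_c\dot\theta_c,$$

with $T_l$ constant.

**Proposition 4.** *Consider a blind equilibrium of the Γ model with $a\ge3b+2b^2$. For every $J_l>0$ there are $J_2,k_c,d_c>0$ for which the linearized system has the unobservable eigenvalues $\pm j\omega_s\ne0$. No time-invariant $C^1$ dynamic feedback from $\imath_s$ can then make this equilibrium exponentially stable.*

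*Proof.* Use the axes of Proposition 1. As $q=0$, we have $N=\mathcal J\phi_r\,\ell^T$. The diagonal entries of $N$ are $R_ra/L$ and $R_rb/L$. Hence

$$\ell=\frac{R_r}{L\lambda}\begin{pmatrix}a/\sigma\\ b\end{pmatrix},\qquad\text{while}\qquad \imath_s=\frac\lambda L\begin{pmatrix}b+(1+b)\sigma^2\\ \sigma\end{pmatrix}.$$

Along the hidden mode, $\delta\omega=\ell^Tc$ and $\delta T_e=n\imath_s^T\mathcal Jc$. The mean of their product is $\frac n2\|c\|^2\,\imath_s^T\mathcal J\ell$. Since $|\sigma|\le1$,

$$\imath_s^T\mathcal J\ell=\frac{R_r}{L^2}\bigl(a-b^2-b(1+b)\sigma^2\bigr)\ge\frac{2bR_r}{L^2}>0 .$$

The ratio $Z$ of the complex amplitudes of $\delta T_e$ and $\delta\omega$ therefore has positive real part. With $\varpi:=|\omega_s|$, the two-mass model produces this ratio when

$$\frac1{d_c-jk_c/\varpi}=\frac1{Z-j\varpi J_l/n}+\frac{jn}{\varpi J_2}.$$

For small $J_2$, the right-hand side has positive real and imaginary parts. The equation then determines $d_c>0$ and $k_c>0$.

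For these values, the hidden mode extends to a solution of the linearized system with $\delta T_l=0$, $\delta\imath_s=0$ and zero inputs. It does not excite the linearized controller. The closed-loop Jacobian therefore keeps the eigenvalues $\pm j\omega_s$. ∎

## V. Observability with signal injection

Signal injection can remove the ambiguity. In the averaged model of [1], [9], a pulsating injection along a constant vector $\tilde u_s$ supplies the virtual measurement $S\tilde u_s$. Let $W$ be its Jacobian in $\phi_s$ at fixed $\imath_s$, evaluated at a blind equilibrium.

By (12), the virtual measurements of nearby twins differ by $Wc+o(\|c\|)$. Since $c$ takes every direction, they are separated as soon as $W\neq0$. The hidden mode is then visible as well.

In the Γ model, $S$ depends only on $\phi_s$. Rotating $\phi_s$ gives

$$W\mathcal J\phi_s=(\mathcal JS-S\mathcal J)\tilde u_s=\frac{a-b}{L}\begin{pmatrix}0&1\\1&0\end{pmatrix}\tilde u_s .$$

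As $D>0$ implies $a>b$, every injection direction works for this model.

## VI. Conclusion

At regular equilibria, with a rigid shaft and a constant load, zero stator speed is the only obstruction to first-order observability of the saturated IM. Neither the rigid shaft nor the constant load can be dropped, because saturation can create blind equilibria at nonzero stator speed. Near the crossing ones, a small load ripple of amplitude $\eta$ forces a worst-case speed error of asymptotically $\gamma\eta$, and this constant is optimal. A drive that turns injection off whenever $|\omega_s|$ exceeds a small threshold can therefore leave singular operating points uncovered. These results concern the model (1); we have not tested them on a real machine.
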